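# Gaussian Approximation for Sparse Penalized Regression with High Dimensional Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence statements for penalized regression depend on the distribution of the estimator. For a fixed number of variables, Yu, Yin, Lu and Liu (2020) identified its limit as a piecewise linear image of a normal vector, and they left the high dimensional case open. In this paper we prove a finite sample version of their theorem in which the dimension $p$ may far exceed the sample size $N$. It covers the LASSO, SCAD and MCP penalties, sub-Gaussian designs with dependent coordinates, and responses that follow no regression model. If $s$ coordinates are active or nearly active in the population problem, the entire estimation error, multiplied by $\sqrt N$, can be coupled with a Lipschitz image of a normal vector with Euclidean error of order $s^{3/4}\log^4(pN)/\sqrt N$. This allows $s$ up to $N^{2/3}$, apart from logarithms, and the approximation can fail at $s\asymp N^{2/3}$. Once $s$ reaches $\sqrt N$, both the mean and the covariance of the normal vector may need corrections, which we give explicitly. We also obtain confidence ellipsoids for a growing number of contrasts in the linear model.

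**Keywords:** confidence region; Gaussian coupling; non-convex penalty; normal map; random design

## 1 Introduction

Penalized least squares methods such as the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) select variables while estimating their effects. The kink in the penalty that produces sparsity also makes the distribution of the estimator non-normal. In fixed dimension, limit laws were found by Knight and Fu (2000). For random designs, Lu et al. (2017) and Yu et al. (2020) derived them through variational inequalities.

We consider the population problem

$$\min_{\beta\in\mathbb R^p}\ R(\beta)=\tfrac12E(Y-X^T\beta)^2+\sum_{j=1}^p\rho_j(\beta_j),\tag{1}$$

with solution $\tilde\beta$, and its sample average approximation (SAA) based on $N$ independent copies of $(X,Y)$,

$$\min_{\beta\in\mathbb R^p}\ \frac1{2N}\|\mathbf y-\mathbf X\beta\|^2+\sum_{j=1}^p\rho_j(\beta_j).\tag{2}$$

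The choice $\rho_j=P_{\lambda_j}(|\cdot|)/2$ gives the problems of Yu et al. (2020). An intercept is a constant coordinate with $\rho_j=0$. Their Theorem 1 gives the limit law of an SAA solution $\hat\beta$ around $\tilde\beta$ for fixed $p$, without assuming a model. Their Section 3.5 raises the problem of extending this theory to $p\gg N$.

Several partial answers are available. The closest are the first order expansions of Javanmard and Montanari (2018) and Bellec and Kuchibhotla (2019). For the LASSO with $s$ nonzero coefficients, these have a Euclidean remainder of order $s/N$ up to a logarithm, which is negligible on the scale $N^{-1/2}$ when $s\ll\sqrt N$. The general Wasserstein bounds of Zhai (2018) and Bonis (2020), applied to the leading term, impose the same restriction.

Beyond $\sqrt N$, individual contrasts have been treated for debiased estimators under Gaussian designs (Javanmard and Montanari, 2018; Bellec and Zhang, 2022), for misspecified least squares (Chang et al., 2023), and for smooth problems under a Poincaré inequality (Louart, 2026). Celentano et al. (2023), Han and Shen (2023) and Zhang et al. (2026) study convex penalties with $p\asymp N$. They assume, respectively, a Gaussian design, independent entries and a Poincaré inequality. They describe quantities such as empirical distributions and prediction scores, and do not approximate the whole vector within $o(N^{-1/2})$.

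This paper makes three contributions. First, we approximate the whole vector $\hat\beta$ within $o(N^{-1/2})$ whenever $s^{3/2}\log^8(pN)=o(N)$. We need no linear model, minimum signal strength, incoherence, strict complementarity or second derivative of the penalty. Second, we find the two corrections to the classical normal vector that make this possible. One of them changes the covariance and vanishes for least squares. Third, we show that both corrections are needed, and that the exponent $2/3$ is sharp for the resulting approximation.

Section 2 transforms (1) and (2) into a fixed point equation. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the supplementary material at the end.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. We take $N\ge3$ and put $\ell=\log(pN)$. Positive constants $c,C$ depend only on the numbers $K,\kappa$ below and may change from line to line.

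## 2 Background and problem transformations

### 2.1 Transformation of the population problem

Let $\Sigma=E[XX^T]$ and fix $K,\kappa>0$.

**Assumption 1.** There are $\nu_j\in[-K,K]$ such that each $\rho_j(t)+\nu_jt^2/2$ is a finite convex function on $\mathbb R$, and $H=\Sigma-\operatorname{diag}(\nu_j)\succeq\kappa I$.

This type of condition is common for non-convex penalties (Loh and Wainwright, 2017). It covers the LASSO, and it covers SCAD and MCP when their concavity is below the smallest eigenvalue of $\Sigma$ by a fixed margin. Write $\partial\rho_j(t)$ for the subdifferential of the convex function above, minus $\nu_jt$, and write $\partial\rho$ for the product of these intervals. Define

$$r=Y-X^T\tilde\beta,\qquad \tilde q=E[Xr]\in\partial\rho(\tilde\beta),\qquad \xi=Xr-\tilde q,\qquad A=XX^T-\Sigma .$$

Let $\Omega(\beta)=\operatorname{Cov}\{X(Y-X^T\beta)\}$ and $\Omega=\Omega(\tilde\beta)$.

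**Assumption 2.** $\|a^TX\|_{\psi_2}\le K\|a\|$ for all $a$, $\|r\|_{\psi_2}\le K$, and $\Omega\succeq\kappa I$.

The coordinates that are active, or within $\eta$ of becoming active, form the set

$$\mathcal I(\eta)=\{j:\ \tilde\beta_j\ne0\ \text{ or }\ [\tilde q_j-\eta,\tilde q_j+\eta]\not\subset\partial\rho_j(0)\}.$$

For their penalties, this set decreases as $\eta\downarrow0$ to the index set in Assumption 3 of Yu et al. (2020). Next put

$$\varphi(u)=N\{R(\tilde\beta+u/\sqrt N)-R(\tilde\beta)\},\qquad \Phi(w)=\arg\min_u\{\varphi(u)-w^Tu\}.$$

The function $\varphi$ is $\kappa$-strongly convex, and $\Phi$ is the gradient of its conjugate. Hence $\Phi$ is $\kappa^{-1}$-Lipschitz, $\Phi(0)=0$, and $\nabla\Phi$ is symmetric and positive semidefinite almost everywhere. Moreover,

$$u=\Phi(w)\iff \tilde q+(w-\Sigma u)/\sqrt N\in\partial\rho(\tilde\beta+u/\sqrt N).\tag{3}$$

### 2.2 Transformation of the SAA problem

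Let $S=N^{-1/2}\sum_i\xi_i$ and $M=N^{-1}\sum_iA_i$. For a point $\hat\beta$, define

$$U_N=\sqrt N(\hat\beta-\tilde\beta),\qquad W_N=S-MU_N .$$

Then

$$\hat q:=N^{-1}\mathbf X^T(\mathbf y-\mathbf X\hat\beta)=\tilde q+(W_N-\Sigma U_N)/\sqrt N.\tag{4}$$

We call $\hat\beta$ stationary if $\hat q\in\partial\rho(\hat\beta)$. By (3), a stationary point satisfies

$$U_N=\Phi(W_N),\qquad W_N+M\Phi(W_N)=S.$$

In the formulation of Yu et al. (2020), the population normal map takes the value $(2W_N/\sqrt N,0)$ at the SAA solution $z_N$. The limit law in their Theorem 1 follows from $W_N\Rightarrow\mathcal N(0,\Omega)$ by replacing the normal map with its B-derivative. We keep the exact map $\Phi$. This makes the approximation uniform near degenerate solutions and at the knots of SCAD and MCP.

## 3 Gaussian approximation and confidence regions

### 3.1 Distribution of SAA solutions

Let $Z\sim\mathcal N(0,\Omega)$, $m=E\Phi(Z)$ and $J=E\nabla\Phi(Z)$. The corrected mean and covariance are

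$$b=-N^{-1/2}E[AJ\xi],\qquad \Omega_*=\Omega(\tilde\beta+m/\sqrt N)=\operatorname{Cov}(\xi-Am/\sqrt N).\tag{5}$$

We also put $\mu=\|E(r\mid X)\|_{L^2}$, which is at most $C$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There are positive constants $C_0,C,c_0,c_1$, depending only on $K$ and $\kappa$, for which the following is true. Let $s\ge1$ satisfy*

$$\big|\mathcal I(C_0\sqrt{\ell/N})\big|\le s,\qquad \epsilon_N:=\frac{s^{3/4}\ell^4}{\sqrt N}\le c_0,$$

*and let $B$ be a deterministic matrix with $p$ columns, at most $s$ rows and $\|B\|\le1$.*

*(a) With probability at least $1-(pN)^{-2}$, problem (2) has exactly one stationary point $\hat\beta$ with at most $c_1N/\ell$ nonzero coordinates. It is a strict local minimizer, and its support lies in a deterministic set of size at most $Cs$. For convex penalties it is the unique global minimizer.*

*(b) On an extension of the probability space there is $Z_*\sim\mathcal N(b,\Omega_*)$ such that*

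$$\operatorname{Prob}\Big\{\big\|\sqrt N(\hat\beta-\tilde\beta)-\Phi(Z_*)\big\|+\|B(W_N-Z_*)\|>C\epsilon_N\Big\}\le(pN)^{-2}.$$

*(c) Part (b) also holds with $Z\sim\mathcal N(0,\Omega)$ in place of $Z_*$, if $\epsilon_N$ is replaced by $\epsilon_N+\mu s/\sqrt N$.*

Outside the event in (a), $\hat\beta$ may be defined arbitrarily. The vector $U_N$ typically has length of order $\sqrt s$, while the error in (b) tends to zero. Thus (b) describes the order one fluctuations of every 1-Lipschitz function of $U_N$, such as a contrast, a maximum or a Euclidean norm.

For fixed $p$, part (c) with $s=p$ and $B=I$ recovers the limit law of Yu et al. (2020) under Assumption 2. Their local solutions are also covered whenever their reduced Hessian $Q$ is positive definite. To see this, keep each $\rho_j$ near $\tilde\beta_j$, continue it with nearly the same lower bound on curvature, and add a large multiple of $t^2$ on the strictly inactive coordinates. The modified problem satisfies Assumption 1. With probability tending to one, its SAA solution is a local solution of the original problem.

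### 3.2 Confidence regions for the true model parameters

Yu et al. (2020, Section 3.5) ask for the high dimensional distributions of two estimators, which they denote by $G^*(z_N)$ and $\hat G(z_N)$. Apart from the intercept, the first is $\hat\beta+\tau\hat q$ for a fixed $\tau\in(0,2)$. By (4) and Theorem 1(b),

$$\sqrt NB\{(\hat\beta+\tau\hat q)-(\tilde\beta+\tau\tilde q)\}=B\{\tau Z_*+(I-\tau\Sigma)\Phi(Z_*)\}+O_P(\epsilon_N).$$

The second is the debiased estimator $\hat\beta^d=\hat\beta+\hat\Theta\hat q$ of van de Geer et al. (2014), where $\hat\Theta$ estimates $\Sigma^{-1}$. We treat it under a linear model.

**Assumption 3.** $Y=X^T\beta^{true}+\varepsilon$, where $X$ satisfies the bound in Assumption 2, $E(\varepsilon\mid X)=0$, $\operatorname{Var}(\varepsilon\mid X)=\sigma^2\ge\kappa$ and $\|\varepsilon\|_{\psi_2}\le K$. Assumption 1 holds with $\nu_j\ge0$. Each $\rho_j$ is even, $\lambda$-Lipschitz and nondecreasing on $[0,\infty)$, with $\partial\rho_j(0)=[-\lambda,\lambda]$.

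**Theorem 2.** *Suppose that Assumption 3 holds with $\lambda=C_\lambda\sqrt{\ell/N}$ for a sufficiently large constant $C_\lambda$. Let $\beta^{true}$ have at most $s$ nonzero coordinates, and let the deterministic matrix $B$ have $k\le s$ orthonormal rows. Assume that $s^{3/2}\ell^8/N\to0$ and*

$$\sqrt\ell\,\sup_{\|v\|_\infty\le1}\|B(\hat\Theta-\Sigma^{-1})v\|\to0\quad\text{in probability}.\tag{6}$$

*Then $D_N=\sqrt NB(\hat\beta^d-\beta^{true})$ can be coupled with a $\mathcal N(0,\sigma^2B\Sigma^{-1}B^T)$ vector at Euclidean distance $o_P(1)$. With $\hat\sigma^2=\|\mathbf y-\mathbf X\hat\beta\|^2/N$ and $\chi_k^2(\alpha)$ the upper $\alpha$ quantile,*

$$\operatorname{Prob}\{D_N^T(B\hat\Theta B^T)^{-1}D_N\le\hat\sigma^2\chi_k^2(\alpha)\}\to1-\alpha .$$

Condition (6) holds trivially when $\Sigma$ is known, and $\hat\Theta$ may be computed from the same sample. Chi-squared regions after debiasing were studied by Mitra and Zhang (2016). For one contrast under a Gaussian design, the threshold $N^{2/3}$ is due to Bellec and Zhang (2022). In Theorem 2 the number of contrasts may grow as fast as the sparsity, with a non-Gaussian design and a non-convex penalty.

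## 4 Examples

In both examples $p=s$, $X\sim\mathcal N(0,I)$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. We use the fact that $\chi_s-\sqrt s\Rightarrow\mathcal N(0,1/2)$.

### 4.1 Example 1: Both corrections are needed

Let $a=s^{-1/2}(1,\dots,1)^T$, $Y=a^TX+\varepsilon$ and $\rho_j(t)=s^{-1/2}|t|$. Suppose that $s/\sqrt N\to\omega\in(0,\infty)$, so that $\epsilon_N\to0$. Then $\tilde\beta=0$, $\xi=X\varepsilon+Aa$, and

$$\Phi_j(w)=(w_j)_+-\big(-w_j-2\sqrt{N/s}\big)_+,\qquad \Omega(ta)=I+(1-t)^2(I+aa^T).$$

It follows that $J=(1/2+o(1))I$ and $m/\sqrt N=ta$ with $t\sim\sqrt{s/(\pi N)}$. Since $E[A\xi]=(s+1)a$, we have $b=-(\omega/2+o(1))a$. Also, $\|(I-aa^T)Z_*\|$ has the law of $\{1+(1-t)^2\}^{1/2}\chi_{s-1}$. Theorem 1(b) gives

$$a^TW_N\Rightarrow\mathcal N(-\omega/2,\,3),\qquad \|(I-aa^T)W_N\|-\sqrt{2s}\Rightarrow\mathcal N(-\omega/\sqrt{2\pi},\,1).$$

For $Z$, both limits have mean zero. The first limit rules out every centered normal approximation to $W_N$. The second rules out every normal approximation with covariance $\Omega$, because a shift stochastically increases the norm of a centered normal vector.

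### 4.2 Example 2: The exponent 2/3 is sharp

Let $Y=X^T\beta^{true}+\varepsilon$ and $\rho_j=0$. Then $\Phi$ is the identity, $b=0$ and $\Omega_*=I$. The variable $\|U_N\|^2$ has the law of $N\chi_s^2/\chi^2_{N-s+1}$, with independent chi-squared variables. If $s^{3/2}/N\to\omega\in(0,\infty)$, then

$$\|U_N\|-\sqrt s\Rightarrow\mathcal N(\omega/2,\,1/2),\qquad \|\Phi(Z_*)\|-\sqrt s\Rightarrow\mathcal N(0,\,1/2).$$

Hence no coupling makes $\|U_N-\Phi(Z_*)\|$ tend to zero in probability.

## 5 Discussion

Theorem 1 extends the distribution theory of Yu et al. (2020) from a fixed dimension to $p\gg N$, with nearly $N^{2/3}$ active or nearly active coordinates and no regression model. It requires sub-Gaussian tails, a nonsingular $\Omega$ and the curvature in Assumption 1, whereas their theorem uses four moments and a local condition.

We do not claim that the power of $\ell$, or the rate below the threshold, is optimal. Example 2 concerns the parameters in (5), and further corrections might extend the range. Finally, $\Phi$, $b$ and $\Omega_*$ are population quantities. Theorem 2 does not need them, and we have not studied their estimation for inference on $\tilde\beta$.

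## Supplementary Material: Proofs

The proof replaces one observation at a time by the population curvature and a normal score. Zhai (2018) used successive replacement against an accumulated normal vector for sums. Zhang et al. (2026) use a related interpolation to compare optimal values and moments. Lemma 2 uses Hermite expansions as in Bonis (2020) and a linear interpolation of densities as in Ledoux (2017). The main new steps are Lemma 3, which removes the curvature of one observation without a second derivative of the solution map, and Proposition 1.

### A. Preliminaries

Two random vectors $U,V$ are *$(\epsilon,\delta)$-close* if some coupling has $\operatorname{Prob}\{\|U-V\|>\epsilon\}\le\delta$. Both parameters add along a chain of comparisons. By Strassen (1965), closeness is equivalent to

$$\operatorname{Prob}\{U\in F\}\le\operatorname{Prob}\{\operatorname{dist}(V,F)\le\epsilon\}+\delta\quad\text{for all closed }F.$$

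It can therefore be proved conditionally on other variables and then averaged.

Call a random vector or matrix $V$ *sub-exponential* if $a^TV$, respectively $a^TVa'$, has $\psi_1$ norm at most $C$ for all unit vectors $a,a'$. We use the following standard facts in dimension $n\le d$; see Vershynin (2018) for the concentration tools.

**(F1)** If the coordinates of $V$ have $\psi_i$ norms $\sigma_j$, where $i=1$ or $2$, then $\|V\|$ has $\psi_i$ norm at most $C(\sum_j\sigma_j^2)^{1/2}$. This follows from Minkowski's inequality.

**(F2)** If the $V_i$ are i.i.d., centered and sub-exponential, then $j^{-1/2}\sum_{i\le j}V_i$ is sub-exponential. Also, $\|\sum_{i\le j}V_i\|\le C(\sqrt{jd}+d)$ with probability at least $1-e^{-d}$. This follows from Bernstein's inequality and a net.

**(F3)** If $\Omega_1,\Omega_2\succeq cI$, then $\|\Omega_1^{1/2}-\Omega_2^{1/2}\|\le C\|\Omega_1-\Omega_2\|$. Hence $\mathcal N(b_1,\Omega_1)$ and $\mathcal N(b_2,\Omega_2)$ are $(\|b_1-b_2\|+C\sqrt d\,\|\Omega_1-\Omega_2\|,\ e^{-d})$-close.

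**Lemma 1.** *Let $(\pi_t)_{0\le t\le1}$ be a weakly continuous family of probability measures satisfying $\partial_t\pi_t+\nabla\cdot(v_t\pi_t)=0$ in distributions, with $\int_0^1\!\int\|v_t\|^{3/2}d\pi_t\,dt<\infty$. For every $\epsilon>0$, the laws $\pi_0$ and $\pi_1$ are*

$$\Big(2\epsilon,\ \epsilon^{-1}\int_0^1\!\int_{\{\|v_t\|>\epsilon\}}\|v_t\|\,d\pi_t\,dt\Big)\text{-close}.$$

*Proof.* Under these hypotheses, the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) gives a random absolutely continuous path with $x_t\sim\pi_t$ and $\dot x_t=v_t(x_t)$. Its length is at most $\epsilon+\int_0^1\|v_t(x_t)\|1\{\|v_t(x_t)\|>\epsilon\}dt$. Apply Markov's inequality. ∎

### B. Replacing one observation

In Sections B and C we assume that $n\le d$, that $20\log N\le h\le d$, and that

$$\Delta=h^{13/4}d^{3/4}/\sqrt N$$

is below a sufficiently small constant. In particular, $h^2d/N$ and $d^{3/2}(\log N)/N$ are at most $\Delta^2$. Put

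$$\delta=e^{-h/2},\qquad k_0=\lceil C_1h^{3/2}\sqrt d\,\rceil,\qquad k_1=\max(k_0,\lceil C_1d\rceil),$$

where $C_1$ is a large constant. Then $k_1<N$.

Let $\zeta\in\mathbb R^n$ be centered and sub-exponential, with identity covariance and $\operatorname{Prob}\{\|\zeta\|>C\sqrt{dh}\}\le e^{-h}$. Let $g$ be a standard normal vector independent of all other variables, and let $\gamma$ be its law.

**Lemma 2.** *For $k_0\le k\le N$, the vectors $\sqrt k\,g+\zeta$ and $\sqrt{k+1}\,g$ are $(Ch^{9/4}d^{3/4}/k,\ C\delta)$-close.*

*Proof.* Conditioning on $\|\zeta\|\le C\sqrt{dh}$ changes the mean and covariance by at most $C\delta$ in norm, by the Cauchy–Schwarz inequality. Standardizing again moves the vector by at most $C\delta\sqrt{dh}\le C/N$. So we may assume that $\|\zeta\|\le C\sqrt{dh}$ always.

For the orthonormal Hermite polynomials $\mathsf H_\alpha$ and $0<t<1$, Mehler's formula is

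$$\mathcal M_t(x,y):=\sum_\alpha t^{|\alpha|}\mathsf H_\alpha(x)\mathsf H_\alpha(y)=(1-t^2)^{-n/2}\exp\Big\{\frac{2t\,x^Ty-t^2(\|x\|^2+\|y\|^2)}{2(1-t^2)}\Big\}.$$

Let $a_j=\sum_{|\alpha|=j}\{E\mathsf H_\alpha(\zeta)\}^2$, so that $a_1=a_2=0$. Take an independent copy $\zeta'$, and let $t_0=c/\sqrt{dh}$ with $c$ small. Given $\zeta'$, the variable $\zeta^T\zeta'$ has $\psi_1$ norm at most $C\sqrt{dh}$. Therefore

$$\sum_ja_jt_0^j=E\mathcal M_{t_0}(\zeta,\zeta')\le C.$$

The density of $(\sqrt k\,g+\zeta)/\sqrt{k+1}$ with respect to $\gamma$ is $f=E\mathcal M_{1/\sqrt{k+1}}(\zeta,\cdot)$. Hypercontractivity (Nelson, 1973) states that $\|\sum_jf_j\|_{L^h(\gamma)}^2\le\sum_j(h-1)^j\|f_j\|_{L^2(\gamma)}^2$ for Hermite components $f_j$ of degree $j$. Since $h/k\le t_0$, it gives

$$\|f-1\|_{L^h(\gamma)}\le\Big\{\sum_{j\ge3}a_j(h/k)^j\Big\}^{1/2}\le\theta:=C\big(h^{3/2}\sqrt d/k\big)^{3/2}.$$

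For large $C_1$ we have $e\theta\le1/2$.

Let $P_u$ be the Ornstein–Uhlenbeck semigroup and put $V=\int_0^\infty\nabla P_u(f-1)\,du$. Then $\nabla\cdot(V\gamma)=-(f-1)\gamma$. The standard bound $\|\nabla P_uF\|\le(e^{2u}-1)^{-1/2}(P_uF^2)^{1/2}$ yields $\|V\|_{L^h(\gamma)}\le2\theta$.

Apply Lemma 1 with $\pi_t=(1-t+tf)\gamma$ and $v_t=V/(1-t+tf)$. The integrability condition holds because $\int\|v_t\|^{3/2}d\pi_t\le(1-t)^{-1/2}\int\|V\|^{3/2}d\gamma$. Outside a set of $\gamma$-measure $2e^{-h}$, we have $f\ge1/2$ and $\|V\|\le2e\theta$, so $\|v_t\|\le4e\theta$. The integral of $\|v_t\|\,d\pi_t=\|V\|\,d\gamma$ over the exceptional set is at most $C\theta\delta$. Thus $f\gamma$ and $\gamma$ are $(8e\theta,C\delta)$-close. Multiplying by $\sqrt{k+1}$ proves the lemma. ∎

Now let $\Xi$ be a sub-exponential $n\times n$ matrix, possibly dependent on $\zeta$, with

$$E\Xi=0,\qquad E[\zeta_j\Xi]=0\quad(j=1,\dots,n).\tag{7}$$

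By (F1), $\|\Xi\|_F$ has $\psi_1$ norm at most $Cd$. Likewise, $\|\Xi a\|$ and $\|\Xi^Ta\|$ have $\psi_1$ norms at most $C\sqrt d\,\|a\|$. Hence

$$D=N^{-1}\Xi\,1\{\|\Xi\|_F\le Cdh\}$$

equals $\Xi/N$ with probability at least $1-e^{-h}$.

**Lemma 3.** *Let $F:\mathbb R^n\to\mathbb R^n$ be deterministic and $C$-Lipschitz, with $\|F(0)\|\le C\sqrt d$. For $k_1\le k\le N$, put $w_0=(\sqrt k\,g+\zeta)/\sqrt N$ and let $w_1$ solve $w_1+DF(w_1)=w_0$. Then $w_0$ and $w_1$ are $(Cd^{3/2}/(Nk),\ CN^2\delta)$-close.*

*Proof.* We have $\|D\|_F\operatorname{Lip}(F)\le Cdh/N\le1/2$. So $w_t+tDF(w_t)=w_0$ has a unique solution for each $t\in[0,1]$. Mollifying $F$ does not increase its Lipschitz constant and moves $w_1$ by an arbitrarily small uniform amount. We therefore assume that $F$ is smooth. Then $\dot w_t=\Gamma_t(w_t)$, where

$$\Gamma_t(w)=-\{I+tD\nabla F(w)\}^{-1}DF(w).$$

By a change of variables, the conditional density of $w_t$ given $(D,\zeta)$, relative to $\mathcal N(0,(k/N)I)$, is

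$$\Lambda_t(w)=\exp(y^Tz-\|z\|^2/2)\,\det\{I+tD\nabla F(w)\},$$

where $y=\sqrt{N/k}\,w$ and $z=\{\zeta-t\sqrt NDF(w)\}/\sqrt k$. The laws $\pi_t$ of $w_t$ thus satisfy the continuity equation with

$$v_t(w)=E(\dot w_t\mid w_t=w)=\frac{E[\Gamma_t(w)\Lambda_t(w)]}{E[\Lambda_t(w)]}.\tag{8}$$

In the ratio, $F(w)$ and $\nabla F(w)$ are deterministic.

Fix $w$ with $\|y\|\le C_2\sqrt d$, where $C_2$ is specified below. Then $\|F(w)\|\le C\sqrt d$. Put $\theta=\sqrt{d/k}$, so that $d/N\le\theta^2\le1/C_1$. The terms of $\log\Lambda_t(w)$ satisfy the following bounds.

- Both $y^T\zeta/\sqrt k$ and $\|z\|$ have $\psi_1$ norm at most $C\theta$.
- The difference $y^Tz-y^T\zeta/\sqrt k$ has $\psi_1$ norm at most $Cd/\sqrt{Nk}\le C\theta^2$.
- The log determinant has $\psi_1$ norm at most $Cd/N\le C\theta^2$. Indeed, $|\log\det(I+L)|\le|\operatorname{tr}L|+\|L\|_F$ when $\|L\|_F\le1/2$, and the singular value decomposition of $\nabla F(w)$ gives $\|\operatorname{tr}\{\Xi\nabla F(w)\}\|_{\psi_1}\le Cd$.

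Since $-\|z\|^2/2\le0$, these bounds imply $E\Lambda_t(w)^4\le C$ when $C_1$ is large. The inequality $|e^x-1-x|\le x^2(1+e^x)$ and Hölder's inequality now give

$$\big\|\Lambda_t(w)-1-y^T\zeta/\sqrt k\big\|_{L^2}\le C\theta^2,\qquad E\Lambda_t(w)\ge1/2.\tag{9}$$

For a unit vector $a$, we have $|a^T\Gamma_t(w)+a^TDF(w)|\le C\|D^Ta\|\,\|DF(w)\|$. Therefore

$$\|a^T\Gamma_t(w)+a^TDF(w)\|_{L^2}\le C\theta^2\sqrt d/N,\qquad \|a^TDF(w)\|_{L^2}\le C\sqrt d/N.\tag{10}$$

By (7), only the truncation of $\Xi$ contributes to $E[a^TDF(w)(1+y^T\zeta/\sqrt k)]$. Its absolute value is thus at most $C\delta\sqrt d/N\le C\theta^2\sqrt d/N$. Combining this with (8)–(10), we obtain

$$\|v_t(w)\|\le\epsilon:=Cd^{3/2}/(Nk).$$

It remains to handle the other values of $w$. With probability at least $1-2e^{-h}$, we have $\|g\|\le C\sqrt d$ and $\|\zeta\|\le C\sqrt{dh}$. On this event $\|F(w_t)\|\le C\sqrt d$, and

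$$\sqrt{N/k}\,\|w_t\|\le\|g\|+\frac{\|\zeta\|}{\sqrt k}+\frac{Cd^{3/2}h}{\sqrt{Nk}}\le C_2\sqrt d.$$

This uses only $k\ge d$, so $C_2$ can be fixed before $C_1$. Also $E\|\dot w_t\|^2\le Cd$. By Jensen's inequality, $v_t$ has the integrability required in Lemma 1, and by the Cauchy–Schwarz inequality $\int_{\{\|v_t\|>\epsilon\}}\|v_t\|\,d\pi_t\le C\sqrt d\,\delta$. Lemma 1 completes the proof. ∎

### C. Coupling the fixed point

**Proposition 1.** *Let $(X,r)\in\mathbb R^n\times\mathbb R$ satisfy Assumption 2, and define $A,\xi,M,S$ as in Section 2, with $\Omega=\operatorname{Cov}(\xi)$. Let $\phi:\mathbb R^n\to\mathbb R^n$ be $\kappa^{-1}$-Lipschitz with $\phi(0)=0$. Define $m,J,b$ and $\Omega_*=\operatorname{Cov}(\xi-Am/\sqrt N)$ as in (5), using $\phi$ in place of $\Phi$. Let $W$ solve $W+M\phi(W)=S$ whenever $\|M\|\le\kappa/2$. Then $W$ and $\mathcal N(b,\Omega_*)$ are $(C\Delta,\ CN^3\delta)$-close.*

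*Proof.* **Step 1: Decorrelation.** Multiply $W,\xi,A$ on the left by $\Omega^{-1/2}$, and replace $\phi$ by $\phi(\Omega^{1/2}\cdot)$. This sends $b$ to $\Omega^{-1/2}b$ and $\Omega_*$ to $\Omega^{-1/2}\Omega_*\Omega^{-1/2}$, and changes only constants. We keep the same symbols and write $\zeta$ for the new score. It satisfies the conditions of Section B, because $\|X\|\le C\sqrt d$ and $|r|\le C\sqrt h$ with probability at least $1-e^{-h}$.

Define the matrix $T(w)=E[A\,\zeta^Tw]$. It is linear in $w$, and $\|T(w)\|\le C\|w\|$. The matrix $\Xi=A-T(\zeta)$ satisfies (7). It is sub-exponential, because $a^TT(\zeta)a'=\zeta^TE[(a^TAa')\zeta]$. Let $(\Xi_i,\zeta_i)$ be the copies from the sample, and put

$$M_k=\frac1N\sum_{i>k}\Xi_i,\qquad S_k=\frac1{\sqrt N}\Big(\sqrt k\,g+\sum_{i>k}\zeta_i\Big).$$

Then $S=S_0$ and $M=M_0+T(S)/\sqrt N$.

**Step 2: Successive replacement.** For a matrix $L$ with $\|L\|\operatorname{Lip}(\phi)\le1/2$, let $\Psi_L$ be the inverse of $w\mapsto w+L\phi(w)$. For other $L$ set $\Psi_L=0$. For matrices $L,L'$ of the first kind, $\Psi_L(0)=0$ and

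$$\|\Psi_L(w)-\Psi_{L'}(w')\|\le2\|w-w'\|+C\|L-L'\|\,\|w'\|.\tag{11}$$

Let $W'=\Psi_{M_0}(S_0)$ and $W^{(k)}=\Psi_{M_{k\vee k_1}}(S_k)$, so that $W^{(N)}=g$. By (F1), (F2) and (11), with probability at least $1-C\delta$,

$$\|W'-W^{(k_0)}\|\le Ch\sqrt{k_0d/N}+Cd\sqrt{k_1}/N\le C\Delta.$$

For $k_0\le k<N$, condition on the observations with index above $k+1$. This fixes $L=M_{(k+1)\vee k_1}$ and $x=N^{-1/2}\sum_{i>k+1}\zeta_i$. By (F2), outside an event of probability $C\delta$, we have $\|L\|\le C\sqrt{d/N}$ and $\|x\|\le C\sqrt d$. Put $w_0=(\sqrt k\,g+\zeta_{k+1})/\sqrt N$.

If $k<k_1$, then $W^{(k)}=\Psi_L(x+w_0)$. If $k\ge k_1$, apply Lemma 3 to observation $k+1$ with $F(w)=\phi(\Psi_L(x+w))$. The vector $v=\Psi_L(x+w_1)$ solves $v+(L+D)\phi(v)=x+w_0$, so it equals $W^{(k)}$ unless truncation occurs. Lemma 3 therefore compares $W^{(k)}$ with $\Psi_L(x+w_0)$.

In both cases, Lemma 2 compares $\Psi_L(x+w_0)$ with $\Psi_L(x+\sqrt{(k+1)/N}\,g)=W^{(k+1)}$. The distances add up to at most

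$$C\sum_{k=k_0}^{N-1}\frac1k\Big(\frac{h^{9/4}d^{3/4}}{\sqrt N}+\frac{d^{3/2}}N\Big)\le C\Delta.$$

Thus $W'$ and $g$ are $(C\Delta,CN^3\delta)$-close.

**Step 3: The correlated part.** With probability at least $1-C\delta$, we have $\|S\|\le C\sqrt d$ and $\|M_0\|+\|M\|\le C\sqrt{d/N}$. Then $W$ and $W'$ are both within $Cd/\sqrt N$ of $S$. Subtracting their equations gives

$$W-W'+\frac{T(W')\phi(W')}{\sqrt N}=M_0\{\phi(W')-\phi(W)\}+\frac{T(W')\phi(W')-T(S)\phi(W)}{\sqrt N}.$$

The right side has norm at most $Cd^{3/2}/N$. The map $w\mapsto w-T(w)\phi(w)/\sqrt N$ is $C$-Lipschitz on the ball of radius $C\sqrt d$. By Step 2, $W$ is therefore $(C\Delta,CN^3\delta)$-close to

$$g-\frac{T(g)m}{\sqrt N}-\frac{Q(g)}{\sqrt N},\qquad Q(g)=T(g)\{\phi(g)-m\}.\tag{12}$$

**Step 4: Concentration of $Q$.** Gaussian integration by parts gives

$$EQ=\sum_lT(e_l)Je_l=E[AJ\zeta]=-\sqrt N\,b.$$

Since $E\zeta=0$, we have $T(w)=E[\Omega^{-1/2}XX^T\,\zeta^Tw]$. With an independent copy $(X',\zeta')$, it follows that

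$$\|T\|_F^2:=\sum_l\|T(e_l)\|_F^2=E\big[(X^T\Omega^{-1}X')(X^TX')(\zeta^T\zeta')\big]\le Cd^{3/2},$$

because each of the three factors has $L^3$ norm at most $C\sqrt d$.

The $l$th column of $\nabla Q$ is $T(e_l)\{\phi(g)-m\}+T(g)\nabla\phi(g)e_l$. By Gaussian concentration, unit linear functionals of $g$ and of $\phi(g)-m$ have $\psi_2$ norm at most $C$. Apply (F1) to the matrix with columns $T(e_l)\{\phi(g)-m\}$ and to $T(g)$, and use $\|\nabla\phi\|\le C$. This shows that $\|\nabla Q\|_F$ has $\psi_2$ norm at most $C\|T\|_F$.

Pisier's inequality (1986, Theorem 2.2) gives $\|Q-EQ\|_{L^h}\le(\pi/2)\|\nabla Q(g)g'\|_{L^h}$ for locally Lipschitz $Q$ and an independent copy $g'$ of $g$. Hence $\|Q-EQ\|_{L^h}\le Chd^{3/4}$. By Markov's inequality, the last term of (12) can be replaced by $b$, with error $C\Delta$ outside an event of probability $e^{-h}$.

The resulting vector is $b+(I-L)g$, where $L=E[Am\zeta^T]/\sqrt N$. Since $\|m\|\le C\sqrt d$, we have $\|L\|\le C\sqrt{d/N}$. Its covariance is $I-L-L^T+LL^T$, whereas

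$$\Omega_*=I-L-L^T+\operatorname{Cov}(Am)/N.$$

These matrices differ by at most $Cd/N$, and (F3) finishes the proof. ∎

### D. Proof of Theorem 1

Put $h=20\ell$ and $\mathcal I=\mathcal I(C_0\sqrt{\ell/N})$. We choose $C_0$ large, then $c_1$ small, then $c_0$ small.

**Step 1: The Gaussian problem.** Write $\varphi(u)=\frac12u^THu+\sum_j\varphi_j(u_j)$, where

$$\varphi_j(t)=N\{\rho_j(\tilde\beta_j+t/\sqrt N)-\rho_j(\tilde\beta_j)\}-\sqrt N\tilde q_jt+\nu_jt^2/2.$$

Each $\varphi_j$ is convex and nonnegative and vanishes at zero. For $j\notin\mathcal I$ we also have $\varphi_j(t)\ge C_0\sqrt\ell\,|t|$. If $u=\Phi(w)$, then $\varphi(u)\le w^Tu$, so

$$\frac\kappa2\|u\|^2\le w^Tu\le2w^Tu-\varphi(u)\le\frac1{2\kappa}\Big\{4\|w_{\mathcal I}\|^2+\sum_{j\notin\mathcal I}\big(2|w_j|-C_0\sqrt\ell\big)_+^2\Big\}.\tag{13}$$

For large $C_0$, the right side has expectation at most $Cs$ under every centered normal law whose covariance has norm at most $\|\Omega\|+1$. In particular,

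$$\|m\|\le C\sqrt s,\qquad \kappa\operatorname{tr}J\le\operatorname{tr}(\Omega J)=E[Z^T\Phi(Z)]\le Cs.$$

Since $EA=0$, conditioning on $X$ gives $|E[(a^TAa')(\xi^Ta'')]|\le C\mu$ for unit vectors $a,a',a''$. Using the spectral decomposition of $J\succeq0$, we obtain

$$\|b\|\le C\mu s/\sqrt N,\qquad \|\Omega_*-\Omega\|\le C\big(\mu\sqrt{s/N}+s/N\big).\tag{14}$$

For small $c_0$, it follows that $\Omega_*\succeq\kappa I/2$ and $\|\Omega_*\|\le\|\Omega\|+1$. Applying (13) to $Z_*-b$ and using the Lipschitz property of $\Phi$ gives $\|E\Phi(Z_*)\|\le C\sqrt s$.

**Step 2: A deterministic support.** The map $\Upsilon(w)=w-H\Phi(w)$ is $C$-Lipschitz. By Step 1, $E\Upsilon(Z)$ and $E\Upsilon(Z_*)$ have norm at most $C\sqrt s$. Thus

$$\mathcal I^+=\mathcal I\cup\{j:\ |E\Upsilon_j(Z)|\vee|E\Upsilon_j(Z_*)|>1\}$$

has at most $Cs$ elements. By Gaussian concentration and a union bound, for large $C_0$ the open set

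$$\mathcal O=\{w:\ |\Upsilon_j(w)|<C_0\sqrt\ell/2\ \text{ for all }j\notin\mathcal I^+\}$$

has probability at least $1-e^{-h}$ under both $Z$ and $Z_*$. Since $\Upsilon_j(w)\in\partial\varphi_j(\Phi_j(w))$, the vector $\Phi(w)$ is supported in $\mathcal I^+$ for $w\in\mathcal O$.

Let $\Phi^+(w)$ minimize $\varphi(u)-w^Tu$ over vectors supported in $\mathcal I^+$. This map is $\kappa^{-1}$-Lipschitz, vanishes at zero, depends only on $w_{\mathcal I^+}$, and equals $\Phi$ on $\mathcal O$. Define $m^+,J^+,b^+,\Omega_*^+$ from it. Then $\|m^+-m\|\le C\sqrt s\,e^{-h/2}$, and $J^+-J$ has nuclear norm at most $Cpe^{-h}$. Consequently,

$$\|b^+-b\|+\|\Omega_*^+-\Omega_*\|\le C/N.\tag{15}$$

**Step 3: The restricted SAA problem.** Apply (F2) with $d=3c_1N$ and take a union bound over at most $e^{2c_1N}$ index sets. With probability at least $1-e^{-c_1N}\ge1-e^{-h}$, every principal submatrix of $M$ of size at most $2c_1N/\ell$ has norm at most $\kappa/2$. On this event, the objective of (2) is strongly convex on each corresponding coordinate subspace.

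For small $c_0$ we have $|\mathcal I^+|\le c_1N/\ell$. Let $\tilde\beta+U^+/\sqrt N$ minimize (2) over vectors supported in $\mathcal I^+$, and put $W^+=S-MU^+$. Then $U^+=\Phi^+(W^+)$.

Let $\Pi$ be the projection onto a deterministic subspace $\mathcal V\supset\mathbb R^{\mathcal I^+}$ of dimension at most $|\mathcal I^+|+s$. We have

$$\Pi W^++(\Pi M\Pi)\,\Phi^+(\Pi W^+)=\Pi S.$$

Apply Proposition 1 on $\mathcal V$ to $(\Pi X,r)$ and $\Phi^+$, with $d=\dim\mathcal V+h\le Cs\ell$. Then $\Delta\le C\epsilon_N$, and the approximating law is $\mathcal N(\Pi b^+,\Pi\Omega_*^+\Pi)$. By (15) and (F3),

$$\Pi W^+\ \text{ and }\ \Pi Z_*\ \text{ are }\ (C\epsilon_N,\ C(pN)^{-7})\text{-close}.\tag{16}$$

**Step 4: The remaining coordinates.** We finish with a primal-dual witness argument (Wainwright, 2009; Loh and Wainwright, 2017). For $j\notin\mathcal I^+$, use (16) with $\mathcal V=\mathbb R^{\mathcal I^+\cup\{j\}}$. The quantity $w_j-(H\Phi^+(w))_j$ is a $C$-Lipschitz function of $\Pi w$, and it equals $\Upsilon_j(w)$ on $\mathcal O$. Also $(HU^+)_j=(\Sigma U^+)_j$. A union bound shows that, with probability at least $1-C(pN)^{-6}$,

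$$|(W^+-\Sigma U^+)_j|\le C_0\sqrt\ell/2+C\epsilon_N<C_0\sqrt\ell\qquad\text{for all }j\notin\mathcal I^+.$$

By (4), the restricted minimizer is then stationary for (2), with $\hat q_j$ in the interior of $\partial\rho_j(0)$ for $j\notin\mathcal I^+$.

Hence, for some data dependent $c'>0$, a displacement $v$ increases the objective by at least

$$\tfrac12v^T(H+M)v+c'\sum_{j\notin\mathcal I^+}|v_j|.$$

This is positive for small $v\ne0$, because $H+M$ is positive definite on $\mathbb R^{\mathcal I^+}$. So the point is a strict local minimizer, and it is the unique global minimizer if the penalties are convex. Two stationary points with at most $c_1N/\ell$ nonzero coordinates coincide, by strong convexity on the union of their supports. This proves (a), since small $c_0$ forces $N$ to be large.

For (b), let $\mathcal V$ be spanned by $\mathbb R^{\mathcal I^+}$ and the rows of $B$. Extend the coupling in (16) to the data and to all of $Z_*$ by sampling from conditional laws. Outside an event of probability $C(pN)^{-6}$, we have $W_N=W^+$, $U_N=\Phi^+(\Pi W^+)$ and $\Phi(Z_*)=\Phi^+(\Pi Z_*)$. Since $B=B\Pi$, part (b) follows.

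For (c), use (14) and (F3) to replace $\Pi Z_*$ by $\Pi Z$ in (16). Since $d\le C(s+\ell)$, this costs at most $C(\mu s/\sqrt N+\epsilon_N)$. The argument for (b) then applies, because $Z\in\mathcal O$ with probability at least $1-e^{-h}$. ∎

### E. Proof of Theorem 2

Here constants may also depend on $C_\lambda$. Let $v=\tilde\beta-\beta^{true}$. The vector $\beta^{true}$ minimizes the quadratic part of $R$, so strong convexity gives

$$\tfrac\kappa2\|v\|^2\le R(\beta^{true})-R(\tilde\beta)\le\lambda\sqrt s\,\|v\|.$$

Thus $\|v\|+\mu\le C\lambda\sqrt s\to0$. Moreover, $\tilde q=-\Sigma v$ and $\Omega=\sigma^2\Sigma+\operatorname{Cov}(Av)$. Hence $\|\Omega-\sigma^2\Sigma\|\le Cs\ell/N$, and Assumption 2 holds for large $N$ with constants that do not depend on $C_\lambda$.

If $\beta_j^{true}=0$, then $-(Hv)_j=\tilde q_j+\nu_j\tilde\beta_j$ is a subgradient of $\rho_j(t)+\nu_jt^2/2$ at $\tilde\beta_j$. If also $|(Hv)_j|\le\lambda/2$, this forces $\tilde\beta_j=0$ and $|\tilde q_j|\le\lambda/2$. Therefore

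$$|\mathcal I(\lambda/2)|\le s+4\|Hv\|^2/\lambda^2\le Cs.$$

For $C_\lambda\ge2C_0$, Theorem 1(c) applies with $Cs$ in place of $s$. Its error tends to zero, because $\mu s/\sqrt N\le Cs^{3/2}\sqrt\ell/N$. By (4),

$$D_N=B\Sigma^{-1}W_N+\sqrt NB(\hat\Theta-\Sigma^{-1})\hat q.$$

The last term is $o_P(1)$, by (6) and $\|\hat q\|_\infty\le\lambda$. Put $\Gamma=B\Sigma^{-1}B^T$. Theorem 1(c), applied to $\kappa B\Sigma^{-1}$, and (F3) give $D_N=D_0+o_P(1)$ with $D_0\sim\mathcal N(0,\sigma^2\Gamma)$. This is the first claim.

Let $\hat\Gamma=B\hat\Theta B^T$. The coupling gives $\|D_N\|=O_P(\sqrt k)$ and $\|B^T\Gamma^{-1}D_N\|_\infty=O_P(\sqrt\ell)$. By (6), both $\|\hat\Gamma-\Gamma\|$ and $\|(\hat\Gamma-\Gamma)\Gamma^{-1}D_N\|$ are $o_P(1)$. Hence

$$D_N^T\hat\Gamma^{-1}D_N=D_0^T\Gamma^{-1}D_0+o_P(\sqrt k).$$

With probability tending to one, $\hat\beta-\beta^{true}$ is supported in a deterministic set of size $Cs$. Its norm is $O_P(\sqrt{s\ell/N})$, by the bound on $v$, Theorem 1(c) and (13). Expanding the residual sum of squares and using (F2) gives

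$$\hat\sigma^2-\sigma^2=O_P(N^{-1/2}+s\ell/N)=o_P(k^{-1/2}).$$

So $D_N^T\hat\Gamma^{-1}D_N/\hat\sigma^2$ differs from a $\chi_k^2$ variable by $o_P(\sqrt k)$. Intervals of length $o(\sqrt k)$ have $\chi_k^2$ probability $o(1)$, uniformly in their location. This proves the coverage statement. ∎
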